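\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[noend,ruled,linesnumbered]{algorithm2e}

\newcommand{\parhead}[1]{\smallskip\noindent\textbf{#1.}\ }
\newcommand{\defn}[1]{\textit{\textbf{#1}}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vb}{\overline{v}}
\newcommand{\db}{\overline{d}}
\newcommand{\ab}{\overline{a}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\mainmatter

\title{Fault-Tolerant Aggregation:\\ Network Impedance and the\\ Convergence Time of Flow-Updating}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Flow-Updating (FU) averages the values held by the nodes of a network without global information or acknowledgments, even when messages are lost. What is known about its speed under loss comes mostly from simulation.

In this paper, we bound the convergence time of the unmodified protocol in every connected undirected network, when messages are lost independently at any rate $0<f<1$. Let $\Psi=1/\lambda+Z+1/f$, where $\lambda$ is the algebraic connectivity and $Z$ is an explicit \defn{impedance} that lies between the average and the maximum degree. In a network of $n$ nodes, FU reaches root mean square error $\xi$ in $O(\Psi\ln(n/\xi)/(1-f))$ rounds. It needs $\Omega(\Psi/(1-f))$ rounds whenever the network has more links than nodes and $\xi\le f(1-f)/n^6$. The main step shows that, in every network, the random state of FU decays at a rate within an absolute constant of the halving rate of its expectation. It follows that a constant loss rate never costs more than a logarithmic factor over reliable communication, at inverse-polynomial accuracy. Loss can also help: in some networks it reduces the number of rounds from $\Omega(n)$ to $O(\ln n)$, at constant accuracy.

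\parhead{Keywords} Aggregate computation, Distributed computing, Message loss, Communication networks.
\end{abstract}

\section{Introduction}

Averaging is the basic aggregate computation in networks whose nodes know only their neighbors. It is harder when messages can be lost without notice, as happens in Sensor Networks. In the classic Mass-Distribution (MD) protocols~\cite{KDG,BGPS}, nodes hand out fractions of their values, and a lost message permanently changes the quantity being averaged.

\defn{Flow-Updating} (FU), due to Jesus, Baquero and Almeida~\cite{JBA09,JBA15}, avoids this problem by keeping the inputs fixed and adjusting a flow on each link. In simulations it tolerates heavy loss, and in some of them loss even makes it faster. Almeida, Baquero, Farach-Colton, Jesus and Mosteiro~\cite{MDFU} pointed out that these experiments lacked a theory. They introduced a hybrid protocol, MDFU, which reduces to MD when nothing is lost and can therefore be analyzed as a random walk. Their analysis covers small loss rates, and the estimates of MDFU are biased. It does not address how fast FU itself is, which features of the network govern that speed, or what message loss costs.

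In this paper, we answer these questions for arbitrary networks. The difficulty is that FU does not behave as a random walk. It behaves as a damped wave: nodes absorb part of its energy, and each lost message scatters the rest. Nodes of high degree absorb very little. Thus, the convergence time depends on whether the wave can stay near such nodes, and degree bounds alone do not decide that.

\parhead{Our results}
Let $D$ be the diagonal matrix of degrees and $A$ the adjacency matrix. Let $L=D-A$ and $Q=D+A$, and let $\lambda$ be the second smallest eigenvalue of $L$. For a message-loss rate $0<f<1$, we define the \defn{impedance} of the network as
\[
Z=\sup_{\zeta\in\mathbb{C},\ \re\zeta\ge f}\big\|D^{1/2}Y(\zeta)^{-1}D^{1/2}\big\|,
\quad\text{where}\quad
Y(\zeta)=I+\frac{\zeta}{2}L+\frac{1}{2\zeta}Q .
\]
The three terms of $Y$ play the roles of the resistors, inductors and capacitors of a circuit. The impedance lies between the average degree $\db$ and the maximum degree $\Delta$, and it does not increase with $f$. Let
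\[
\Psi_0=1/\lambda+Z,\qquad \Psi=\Psi_0+1/f .
\]
Let $r_f(\xi)$ be the number of rounds that FU needs to reach root mean square error $\xi$ (see Section~\ref{sec:prelim}). Our main result, Theorem~\ref{thm:main}, is that
\[
c\,\frac{\Psi}{1-f}\ \le\ r_f(\xi)\ \le\ C\,\frac{\Psi}{1-f}\,\ln\frac{n}{\xi}
\]
for absolute constants $c,C>0$. The upper bound holds for every connected network and every $0<\xi<1$. The lower bound holds for $\xi\le f(1-f)/n^6$ in \emph{each} connected network with more links than nodes. In the remaining networks it holds with $\Psi_0$ in place of $\Psi$.

The proof rests on a property of FU that does not depend on the topology. The noise caused by lost messages feeds back into the protocol, but the gain of this feedback is always below $1$ by an absolute constant (Lemma~\ref{lemma:gain}). Hence the random protocol is essentially as fast as its expectation.

Then, we compare lossy and reliable communication in the same network. In every connected network, $r_f(\xi)=O\big((r_0(n^{-10})+1/f)\ln(n/\xi)/(1-f)\big)$. In the other direction, there are networks where $r_0(\xi)=\Omega(n\ln(1/\xi))$ for $\xi\le1/4$, whereas $r_f(\xi)=O(\ln(n/\xi))$ for each constant $0<f<1$.

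Finally, we remove the logarithmic gap in nearly regular networks with more links than nodes, for small enough $\xi$. In regular two-sided expanders with $f\lambda$ large, and as $\xi\to0$, we find that loss multiplies the convergence time by about $1/(2(1-f))$. In those networks, the loss rate at which FU breaks even is about $50\%$.

\parhead{Roadmap}
Section~\ref{sec:prelim} gives the model, the problem and related work. Section~\ref{sec:fu} presents FU and proves the main result. Section~\ref{sec:overhead} studies the overhead of message loss, and Section~\ref{sec:regular} covers nearly regular networks.

\section{Preliminaries}
\label{sec:prelim}

\parhead{Model}
We use the model of~\cite{MDFU}. The network is a static, connected, simple, undirected graph on a set $V$ of $n\ge3$ nodes. Each \defn{link} gives two directed \defn{edges}, and $E$ is the set of edges, so that $|E|=n\db\le n^2$. Node $i$ has neighbor set $N_i$ and degree $d_i$, and $\delta$ is the minimum degree. A node can tell its neighbors apart and knows nothing else about the network. In each synchronous \defn{round}, one message is sent along each edge. It is lost with probability $f$, independently of all other messages, and the sender is not told. We write $p=1-f$, and we assume $0<f<1$ unless we say otherwise.

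Norms are Euclidean or operator norms. The vector $\one_F$ is the indicator of a set $F$, and $\one_g$ is that of a single edge $g$. We use the bound $\lambda\ge4/n^2$~\cite{Mohar}. We do not optimize constants.

\parhead{Problem}
Node $i$ has an input $v_i$, and in round $t$ it computes an \defn{estimate} $e_i(t)$ of the average $\vb$. An input is \defn{normalized} if $\sum_i|v_i|=n$. For non-negative inputs this means $\vb=1$, so errors are relative errors. Let
\[
\varepsilon_f(t)=\sup_{v\text{ normalized}}\Big(\Ex\max_{i\in V}|e_i(t)-\vb|^2\Big)^{1/2}.
\]
The \defn{convergence time} $r_f(\xi)$ is the least $r\ge1$ such that $\varepsilon_f(t)\le\xi$ for all $t\ge r$.

\parhead{Previous Work}
The analysis of MDFU in~\cite{MDFU} requires $f=O(1/\ln(2\Delta))$, and it places the expected estimates in $[(1-\xi)(1-f)\vb,(1+\xi)\vb]$. Cumulative flows give exact convergence when combined with ratio consensus~\cite{HVD}. For protocols of that kind, Su~\cite{Su} gives non-asymptotic upper bounds, and Gerencs\'er and Szemer\'edi~\cite{GS} describe the rate through Lyapunov exponents.

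FU is also an instance of a later optimization method. Equation~\eqref{eq:dyn} below is the primal-dual method of multipliers (PDMM) of Zhang and Heusdens~\cite{ZH}, with costs $(x-v_i)^2/2$ and penalty $1$. Sherson, Heusdens and Kleijn~\cite{SHK} identified PDMM with Peaceman--Rachford splitting, and the first identity in~\eqref{eq:energy} is a case of their analysis. Almost sure convergence under random updates is known~\cite{JSH}, so we do not claim convergence itself as new. Rates in terms of the topology were obtained for the related method ADMM under reliable communication~\cite{IBCH,FB}. The closest work is that of Bastianello, Carli, Schenato and Todescato~\cite{BCST}. For relaxed versions of the method under message loss, they bound the rate by an eigenvalue of a second-moment operator. We know of no earlier result that gives the order of the convergence time in a given network, or that compares it with the time taken by the expected state.

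We borrow three techniques. Describing multiplicative noise by a non-negative matrix of energy gains is standard in control~\cite{Elia}. The level-set argument of Lemma~\ref{lemma:gain} is that of Cheeger's inequality~\cite{SJ}. The cutoff in Theorem~\ref{thm:mean} is a discrete form of Wei's argument for contraction semigroups~\cite{Wei}. We include proofs of what we use.

\section{Flow-Updating}
\label{sec:fu}

\begin{algorithm}[t]
\caption{FU~\cite{JBA09} at node $i$. $F(j)$ is the flow towards neighbor $j$, and $\hat e(j)$ is the value that $i$ records as the estimate of $j$.}
\label{alg}
\lForEach{$j\in N_i$}{$F(j)\leftarrow0$, $\hat e(j)\leftarrow0$}
\ForEach{round $t=0,1,\dots$}{
\tcp{computation phase}
$e_i\leftarrow\big(v_i+\sum_{j\in N_i}(\hat e(j)-F(j))\big)/(d_i+1)$\;
\lForEach{$j\in N_i$}{$F(j)\leftarrow F(j)+e_i-\hat e(j)$, then $\hat e(j)\leftarrow e_i$}
\tcp{communication phase}
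\lForEach{$j\in N_i$}{send $\langle F(j),e_i\rangle$ to $j$}
\lForEach{$\langle F,e\rangle$ received from a neighbor $j$}{$F(j)\leftarrow-F$, $\hat e(j)\leftarrow e$}
}
\end{algorithm}

The protocol is shown in Algorithm~\ref{alg}. One number per edge describes its execution. Let $y_{ji}(t)$ be the value of $\hat e(j)-F(j)$ at node $i$ when round $t$ starts. The computation phase does not change this difference. If the message from $i$ to $j$ is delivered, then $y_{ij}(t+1)=2e_i(t)-y_{ji}(t)$. Otherwise, $y_{ij}(t+1)=y_{ij}(t)$.

For $x\in\mathbb{R}^E$ and $b\in\mathbb{R}^V$, let $(Sx)_{ij}=x_{ji}$ and $(Ub)_{ij}=b_i$. Define
\begin{gather*}
\nabla=U-SU,\qquad W=(D+I)^{-1}U^\top S,\\
T=2UW-S,\qquad R=T-I,\qquad M=fI+pT .
\end{gather*}
It is immediate that $U^\top U=D$, $U^\top SU=A$, $U^\top\nabla=L$, $\nabla^\top\nabla=2L$, $\|W\|\le1/2$ and $T^\top=STS$.

Let $y^*=\vb\one+\nabla\psi^*$, where $L\psi^*=v-\vb\one$. In state $y^*$ every estimate is $\vb$, and no message changes the state. Hence, the \defn{error state} $x(t)=y(t)-y^*$ satisfies
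\begin{equation}
\label{eq:dyn}
x(t+1)=x(t)+\Xi(t)Rx(t),\qquad e(t)-\vb\one=Wx(t),
\end{equation}
where $\Xi(t)$ is the diagonal $0/1$ matrix of delivered messages. In particular, $\Ex\,x(t)=M^tx(0)$. Given that $y(0)=0$, we also have
\begin{equation}
\label{eq:start}
Rx(0)=2U(D+I)^{-1}v .
\end{equation}
Expanding the squares gives
\begin{equation}
\label{eq:energy}
\|Tx\|^2=\|x\|^2-4\|Wx\|^2,\qquad
\|Mx\|^2=\|x\|^2-4p\|Wx\|^2-pf\|Rx\|^2 .
\end{equation}

A \defn{circulation} is a vector $x$ with $Sx=-x$ and $U^\top x=0$. Circulations are fixed by $T$ and $T^\top$, and they do not affect the estimates. Let $H$ be their orthogonal complement and $\Pi$ the orthogonal projection onto $H$. Then $\Pi$ commutes with $S$ and $T$, and $W\Pi=W$ and $R\Pi=R$. For any $x$, there is an orthogonal decomposition $\Pi x=s+\nabla\psi$ with $Ss=s$ and $\psi\perp\one$. Writing $a=Wx$ and $u=Ua-s$, the definitions give
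\begin{equation}
\label{eq:balance}
Rx=2u,\qquad u-Su=\nabla a,\qquad a+U^\top u+L\psi=0 .
\end{equation}
Finally, the \defn{halving time} of the expected state is
\[
\tau=\min\{t\ge1:\|\Pi M^t\|\le1/2\}.
\]

\subsection{Convergence Time of the Expected State}

We show that $\tau$ has order $\Psi/p$ when $\db>2$. We start with some bounds on $Z$. The Hermitian part of $Y(\zeta)$ is at least $I+fL/2$ for $\re\zeta\ge f$, so $Y(\zeta)$ is invertible there.

\begin{lemma}
\label{lemma:Z}
If $D\preceq\kappa(I+fL/2)$, then $Z\le\kappa$. Moreover, $\db\le Z\le\Delta$ and $D\preceq2ZI+2Z^2L$.
\end{lemma}

\begin{proof}
If $Y(\zeta)b=c$, then $\|D^{1/2}b\|^2\le\kappa\re b^*c\le\kappa\|D^{1/2}b\|\,\|D^{-1/2}c\|$. Thus $Z\le\kappa$, and $\kappa=\Delta$ is always allowed. For real $\zeta\ge f$, the matrix $Y(\zeta)$ is positive definite, so $D\preceq ZY(\zeta)$. Evaluating at $\one$ and letting $\zeta\to\infty$ gives $\db\le Z$. Taking $\zeta=2Z$ and using $Q\preceq2D$ gives $D\preceq ZI+Z^2L+D/2$. \qed
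\end{proof}

\begin{lemma}
\label{lemma:static}
For every $x$, it holds that $\|\Pi x\|\le3\Psi_0\|Rx\|\le3n^2\|Rx\|$.
\end{lemma}

\begin{proof}
For $b\perp\one$, we have $\|b\|^2\le\|\nabla b\|^2/(2\lambda)$. Then, by Lemma~\ref{lemma:Z},
\[
\|Ub\|^2\le(Z/\lambda+Z^2)\|\nabla b\|^2\le\Psi_0^2\|\nabla b\|^2 .
\]
Let $\ab$ be the mean of the entries of $a$. From~\eqref{eq:balance}, $\|\nabla a\|\le2\|u\|$ and $n\ab=-\one^\top u$. The latter gives $\|U(\ab\one)\|\le\db\|u\|$. Therefore,
\[
\|s\|\le\|u\|+\|U(a-\ab\one)\|+\|U(\ab\one)\|\le4\Psi_0\|u\| .
\]
Multiplying the last equation of~\eqref{eq:balance} by $2\psi^\top$,
\[
\|\nabla\psi\|^2=-2\psi^\top(a-\ab\one)-2(U\psi)^\top u\le(2/\lambda+2\Psi_0)\|\nabla\psi\|\,\|u\| .
\]
So $\|\nabla\psi\|\le4\Psi_0\|u\|$, and $\|\Pi x\|\le4\sqrt2\,\Psi_0\|u\|\le3\Psi_0\|Rx\|$. Finally, $\Psi_0\le n^2/4+n\le n^2$. \qed
\end{proof}

Consider the region
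\[
\mathcal{D}=\{z\in\mathbb{C}:|f+pz|\ge1\}=\{z:|z|^2-1\ge f|z-1|^2\},
\]
and let $\Lambda=\sup_{z\in\mathcal{D}}\|(z-T)^{-1}|_H\|$. The inverse exists on $H$: by Lemma~\ref{lemma:static} at $z=1$, and elsewhere because $|z|>1\ge\|T\|$.

For $z\ne\pm1$, put $\zeta=(z+1)/(z-1)$ and $J=(z+S)^{-1}$. Then $z\in\mathcal{D}$ if and only if $\re\zeta\ge f$. The matrix $J$ multiplies symmetric vectors by $1/(z+1)$ and antisymmetric vectors by $1/(z-1)$. Hence,
\begin{equation}
\label{eq:schur}
D+I-2U^\top SJU=D+I-\frac{Q}{z+1}+\frac{L}{z-1}=Y(\zeta).
\end{equation}
Given that $z-T=J^{-1}-2U(D+I)^{-1}U^\top S$, the Woodbury identity yields, for $z\in\mathcal{D}\setminus\{1\}$,
\begin{equation}
\label{eq:woodbury}
(z-T)^{-1}=J+2JU\,Y(\zeta)^{-1}U^\top SJ .
\end{equation}

\begin{lemma}
\label{lemma:resolvent}
It holds that $\Lambda\ge1/2$ and $\Psi_0/13\le\Lambda\le446\Psi$. If $\db>2$, then also $\Lambda\ge\Psi/17$.
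\end{lemma}

\begin{proof}
We first prove the upper bound. Let $z\in\mathcal{D}$. If $|z-1|\le1/(6\Psi_0)$, Lemma~\ref{lemma:static} gives $\|(z-T)x\|\ge\|x\|/(6\Psi_0)$ on $H$. If $|z-1|\ge1$, then $|z|\ge\sqrt{1+f}\ge1+f/3$, and so $\|(z-T)^{-1}\|\le3/f$.

In the remaining case, $1\le|z+1|\le3$, $\|J\|\le6\Psi_0$ and $|\zeta|\le18\Psi_0$. Let $\Gamma=D+|\zeta|^2L$ and $Y=Y(\zeta)$. For any $b\in\mathbb{C}^V$,
\[
\|JUb\|^2=\|J^*SUb\|^2=\frac{b^*Qb}{2|z+1|^2}+\frac{b^*Lb}{2|z-1|^2}\le b^*\Gamma b .
\]
By~\eqref{eq:woodbury}, it follows that $\|(z-T)^{-1}\|\le6\Psi_0+2\|\Gamma^{1/2}Y^{-1}\Gamma^{1/2}\|$.

Suppose that $Yb=c$. Then $b^*c=\|b\|^2+\zeta\,b^*Lb/2+b^*Qb/(2\zeta)$, and taking real parts gives $\|b\|^2\le|b^*c|$. Thus, $|\zeta|\,b^*Lb/2\le2|b^*c|+b^*Db/|\zeta|$, which implies
\[
\|\Gamma^{1/2}b\|^2\le3\|D^{1/2}b\|^2+4|\zeta|\,\|\Gamma^{1/2}b\|\,\|\Gamma^{-1/2}c\| .
\]
Solving this quadratic inequality,
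\begin{equation}
\label{eq:boot}
\|\Gamma^{1/2}b\|\le2\|D^{1/2}b\|+4|\zeta|\,\|\Gamma^{-1/2}c\| .
\end{equation}
Using~\eqref{eq:boot} with $c=D^{1/2}h$ and $D\preceq\Gamma$, we get $\|\Gamma^{1/2}Y^{-1}D^{1/2}\|\le2Z+4|\zeta|$. Given that $Y^\top=Y$, the same bound holds for $\|D^{1/2}Y^{-1}\Gamma^{1/2}\|$. Using~\eqref{eq:boot} again with $c=\Gamma^{1/2}h$, we get $\|\Gamma^{1/2}Y^{-1}\Gamma^{1/2}\|\le4Z+12|\zeta|\le220\Psi_0$. The upper bound follows.

For the lower bounds, let $L\varphi=\lambda\varphi$ with $\varphi\ne0$, and let $x\in H$ solve $Rx=\nabla\varphi$. In~\eqref{eq:balance} we have $u=\nabla\varphi/2$. Then $\nabla a=\nabla\varphi$ and $\ab=0$, so $a=\varphi$ and $\psi=-(1/\lambda+1/2)\varphi$. Hence $\Lambda\ge1/\lambda+1/2$.

Next, using $U^\top S\Pi=U^\top S$, we can rewrite~\eqref{eq:woodbury} as
\[
2UY(\zeta)^{-1}U^\top S=(z+S)(z-T)^{-1}\Pi(z+S)-(z+S)\Pi .
\]
The left side has norm $2\|D^{1/2}Y(\zeta)^{-1}D^{1/2}\|$. For $|z|\le3$, the right side has norm at most $16\Lambda+4$. For $|z|>3$, and for $\zeta=1$, both $\zeta$ and $1/\zeta$ have real part at least $1/2$. The Hermitian part of $Y(\zeta)$ is then at least $D/2$, and $\|D^{1/2}Y(\zeta)^{-1}D^{1/2}\|\le2$ as in Lemma~\ref{lemma:Z}. Therefore $Z\le8\Lambda+2\le12\Lambda$.

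Finally, if $\db>2$, there are more links than nodes, so some symmetric $s\ne0$ has $U^\top s=0$. Then $s\in H$ and $Ts=-s$. Taking $z=-(1+f)/p$ gives $\Lambda\ge p/(2f)$, and so $1/f=p/f+1\le4\Lambda$. \qed
\end{proof}

\begin{theorem}
\label{thm:mean}
For any connected network, $\Lambda/(2p)\le\tau\le11\Lambda/p$. Hence, $\tau=O(\Psi/p)$ and $\tau=\Omega(\Psi_0/p)$. If $\db>2$, then $\tau=\Theta(\Psi/p)$.
\end{theorem}

\begin{proof}
For $\omega=f+pz$, we have $\omega-M=p(z-T)$. Thus, the supremum of $\|(\omega-M)^{-1}|_H\|$ over $|\omega|\ge1$ is $\Lambda/p$.

Fix a unit vector $x\in H$ and an integer $k\ge1$. Let $w_t=\min\{t,2k-t\}M^tx$ for $0\le t\le2k$, and $w_t=0$ otherwise. Then $w_{t+1}-Mw_t$ is $\pm M^{t+1}x$ for $0\le t<2k$, and zero otherwise. Using $\|M\|\le1$ and Parseval's identity on $|\omega|=1$,
\[
\frac{2k^3}{3}\|M^{2k}x\|^2\le\sum_t\|w_t\|^2\le\frac{\Lambda^2}{p^2}\sum_t\|w_{t+1}-Mw_t\|^2\le\frac{2k\Lambda^2}{p^2}.
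\]
Taking $k=\lceil2\sqrt3\,\Lambda/p\rceil$ gives $\tau\le2k\le11\Lambda/p$. Conversely, the Neumann series gives $\Lambda/p\le\sum_{t\ge0}\|\Pi M^t\|\le2\tau$. The rest follows from Lemma~\ref{lemma:resolvent}. \qed
\end{proof}

\subsection{Convergence Time of the Random State}

\parhead{The feedback of noise}
We write~\eqref{eq:dyn} as
\[
x(t+1)=Mx(t)+(\Xi(t)-pI)Rx(t).
\]
Given the past, the coordinates of the last term are independent and have mean zero. Their second moments are $\nu_g(t)=pf\,\Ex(Rx(t))_g^2$, for $g\in E$. Hence, for any matrix $X$ and any deterministic $x(0)$,
\begin{equation}
\label{eq:moment}
\Ex\|Xx(t)\|^2=\|XM^tx(0)\|^2+\sum_{\ell<t}\sum_{g\in E}\nu_g(\ell)\,\|XM^{t-1-\ell}\one_g\|^2 .
\end{equation}
Applying this to each row of $R$,
\begin{equation}
\label{eq:renewal}
\nu(t)=b(t)+\sum_{\ell<t}K_{t-1-\ell}\,\nu(\ell),
\end{equation}
where $b_h(t)=pf(RM^tx(0))_h^2$ and $(K_t)_{hg}=pf(RM^t)_{hg}^2$.

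Let $K=\sum_{t\ge0}K_t$. The entry $K_{hg}$ is the noise that one unit of noise on edge $g$ later creates on edge $h$. Telescoping~\eqref{eq:energy} gives, for any $x$ and $t_0\ge0$,
\begin{equation}
\label{eq:dissip}
\sum_{t\ge t_0}\big(pf\|RM^tx\|^2+4p\|WM^tx\|^2\big)\le\|\Pi M^{t_0}x\|^2 .
\end{equation}
So the columns of $K$ have sum at most $1$. Given that $(RM^t)^\top=SRM^tS$, we have $K_t^\top=SK_tS$, and the same holds for the rows.

This bound leaves no margin: it allows noise to reproduce itself almost forever. The next lemma shows that no set of links can retain it. The idea is to count dimensions. The symmetric vectors on a set of links fill only half of its dimensions, and each dimension can receive at most one unit of noise. The antisymmetric part of $Rx$ is the gradient of the estimation errors, and those errors dissipate energy.

\begin{lemma}
\label{lemma:trap}
If $F\subseteq E$ is closed under reversal of edges, then $\one_F^\top K\one_F\le\frac{11}{12}|F|$.
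\end{lemma}

\begin{proof}
Let $\sigma=\one_F^\top K\one_F$, and let $P_F$ be the projection onto the coordinates in $F$. The squared singular values of $P_F\nabla$ add up to $2|F|$, so at most $|F|/4$ of them exceed $8$. Let $\mathcal{V}$ be spanned by the corresponding left singular vectors, together with all symmetric vectors supported on $F$. Then $\dim\mathcal{V}\le3|F|/4$.

By~\eqref{eq:balance}, the antisymmetric part of $P_FRx$ is $P_F\nabla Wx$. Hence, if $P_{\mathcal{V}}$ is the orthogonal projection onto $\mathcal{V}$, every $x$ satisfies
\[
\|P_FRx\|^2\le\|P_{\mathcal{V}}Rx\|^2+8\|Wx\|^2 .
\]
We take $x=M^t\one_g$, multiply by $pf$, and sum over $t\ge0$ and $g\in F$. The left side becomes $\sigma$.

For the first term on the right, extend the sum to all $g\in E$, and let $w$ run over an orthonormal basis of $\mathcal{V}$. By~\eqref{eq:dissip}, the result is
\[
\sum_w\sum_tpf\|(RM^t)^\top w\|^2=\sum_w\sum_tpf\|RM^tSw\|^2\le\dim\mathcal{V}.
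\]
For the second term, \eqref{eq:dissip} gives $\sum_t4p\|WM^t\one_g\|^2\le1-\sum_{h\in F}K_{hg}$. So this term contributes at most $2(|F|-\sigma)$. Altogether, $\sigma\le3|F|/4+2(|F|-\sigma)$, and the claim follows. \qed
\end{proof}

\begin{lemma}
\label{lemma:gain}
For every $w\in\mathbb{R}^E$, it holds that $w^\top Kw\le(1-1/288)\|w\|^2$.
\end{lemma}

\begin{proof}
The matrix $\overline K=(K+K^\top)/2$ is symmetric and non-negative, has row sums at most $1$, and commutes with $S$. So its largest eigenvalue has a non-negative unit eigenvector $w$ with $Sw=w$. The sets $F_\theta=\{g:w_g^2>\theta\}$ are closed under reversal. By Lemma~\ref{lemma:trap},
\[
\mu:=\sum_{g,h}\overline K_{gh}\min\{w_g^2,w_h^2\}=\int_0^\infty\one_{F_\theta}^\top K\one_{F_\theta}\,d\theta\le\frac{11}{12}.
\]
Also, $\sum_{g,h}\overline K_{gh}\max\{w_g^2,w_h^2\}\le2-\mu$. By the Cauchy--Schwarz inequality,
\[
w^\top\overline Kw\le\sqrt{\mu(2-\mu)}\le\sqrt{1-1/144}\le1-1/288 .
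\]
\qed
\end{proof}

\parhead{The decay of the error}
We now spend part of this margin on an exponential weight. The following theorem holds from any state, so it also applies after the inputs have changed.

\begin{theorem}
\label{thm:random}
For any connected network, any $0<f<1$ and any initial error state $x(0)$,
\[
\Ex\|\Pi x(t)\|^2\le12000\,n\,2^{-t/(2000\tau)}\,\|\Pi x(0)\|^2 .
\]
\end{theorem}

\begin{proof}
We have $\|\Pi M^t\|^2\le4^{-\lfloor t/\tau\rfloor}$. Splitting time into blocks of length $\tau$ and using~\eqref{eq:dissip},
\begin{equation}
\label{eq:tilt}
\sum_{t\ge0}2^{(t+1)/\tau}pf\|RM^tx\|^2\le\sum_{j\ge0}2^{j+1}4^{-j}\|\Pi x\|^2=4\|\Pi x\|^2 .
\end{equation}
Thus, $K'=\sum_t2^{(t+1)/\tau}K_t$ has row and column sums at most $4$, and $\|K'\|\le4$.

Let $\beta=2^{1/(2000\tau)}$ and $K''=\sum_t\beta^{t+1}K_t$. By concavity, $\beta^{t+1}\le1+2^{(t+1)/\tau}/2000$. Hence, for non-negative $w$, Lemma~\ref{lemma:gain} gives
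\[
w^\top K''w\le\Big(1-\frac1{288}+\frac4{2000}\Big)\|w\|^2\le\Big(1-\frac1{700}\Big)\|w\|^2 .
\]
Fix $t$, and let $w=\sum_{\ell<t}\beta^{\ell+1}\nu(\ell)$ and $\hat b=\sum_{\ell\ge0}\beta^{\ell+1}b(\ell)$. By~\eqref{eq:renewal}, $w\le\hat b+K''w$ in each coordinate. Multiplying by $w^\top$ and using~\eqref{eq:tilt},
\[
\|w\|\le700\|\hat b\|\le700\,\one^\top\hat b\le2800\|\Pi x(0)\|^2 .
\]
Finally, we use~\eqref{eq:moment} with $X=\Pi$, together with $\|\Pi M^j\|^2\le4\beta^{-j}$:
\[
\Ex\|\Pi x(t)\|^2\le4\beta^{-t}\big(\|\Pi x(0)\|^2+\one^\top w\big).
\]
The claim follows from $\one^\top w\le n\|w\|$. \qed
\end{proof}

For the lower bound, we need the slow directions of $M$ to appear in the estimates when FU starts as in Algorithm~\ref{alg}. The noise of the first round ensures that they do.

\begin{lemma}
\label{lemma:lower}
For every $t\ge0$, it holds that $\varepsilon_f(t+2)\ge2pf\,n^{-6}\|\Pi M^t\|$.
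\end{lemma}

\begin{proof}
Take $v=\one$. By~\eqref{eq:start}, $\nu_g(0)\ge4pf/n^2$ for every $g$. The terms with $\ell=0$ in~\eqref{eq:moment} then give $\Ex\|\Pi x(t+1)\|^2\ge4pf\,n^{-2}\|\Pi M^t\|^2$.

Next, we use~\eqref{eq:moment} at time $t+2$ with $X=W$, and keep the terms with $\ell=t+1$. Given that $\|W\one_g\|\ge1/n$, Lemma~\ref{lemma:static} yields
\[
\Ex\|Wx(t+2)\|^2\ge\frac{pf}{n^2}\,\Ex\|Rx(t+1)\|^2\ge\frac{4p^2f^2}{9n^8}\|\Pi M^t\|^2 .
\]
The largest squared coordinate is at least a fraction $1/n$ of the sum, and $9n^9\le n^{12}$. \qed
\end{proof}

Putting these results together, we obtain the convergence time of FU.

\begin{theorem}
\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for any connected network of $n\ge3$ nodes running FU, and any $0<f<1$.
\begin{enumerate}
\item For any $0<\xi<1$, it holds that $r_f(\xi)\le r$, where $r=C\Psi\ln(n/\xi)/(1-f)$. Moreover, for any normalized input, with probability at least $1-1/n$, all estimates are within $\xi$ of $\vb$ in all rounds $t\ge r$.
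\item For any $0<\xi\le f(1-f)/n^6$, it holds that $r_f(\xi)\ge c\Psi_0/(1-f)$. If $\db>2$, then $r_f(\xi)\ge c\Psi/(1-f)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a normalized input, $\|x(0)\|^2=\|y^*\|^2\le|E|+2\|v\|^2/\lambda\le n^4$. Also, $\max_i|e_i(t)-\vb|\le\|\Pi x(t)\|/2$. Theorem~\ref{thm:random} then gives
\begin{equation}
\label{eq:rtau}
r_f(\xi)=O(\tau\ln(n/\xi)),
\end{equation}
and Theorem~\ref{thm:mean} gives the bound on $r_f(\xi)$. By~\eqref{eq:energy} and~\eqref{eq:moment} for a single round, $\|\Pi x(t)\|^2$ is a non-negative supermartingale. So the probability that it exceeds $4\xi^2$ in some round $t\ge r$ is at most $\Ex\|\Pi x(\lceil r\rceil)\|^2/(4\xi^2)$. This is at most $1/n$ for large enough $C$.

For the second part, $\|\Pi M^{\tau-1}\|>1/2$. Thus, Lemma~\ref{lemma:lower} gives $\varepsilon_f(\tau+1)>pf/n^6\ge\xi$. Hence $r_f(\xi)>\tau$, and Theorem~\ref{thm:mean} applies. \qed
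\end{proof}

\section{The Overhead of Message Loss}
\label{sec:overhead}

\subsection{An Upper Bound for Every Network}

We compare FU under message loss with FU under reliable communication in the same network.

\begin{theorem}
\label{thm:overhead}
For any connected network, any $0<f<1$ and any $0<\xi<1$,
\[
r_f(\xi)=O\Big(\frac{r_0(n^{-10})+1/f}{1-f}\,\ln\frac n\xi\Big).
\]
\end{theorem}

\begin{proof}
Let $r=r_0(n^{-10})$, which we may assume finite. By~\eqref{eq:rtau}, it is enough to show that $\tau=O((r+1/f)/p)$.

Consider a reliable execution with input $v=(D+I)b$. Then $\sum_i|v_i|/n\le\sqrt n\|b\|$, and by~\eqref{eq:start}, $e(k+1)-e(k)=2WT^kUb$. Hence, $\|WT^kU\|\le n^{-9}$ for all $k\ge r$.

Let $B=(I+T)/2$. Substituting $T=2UW-S$ for either factor of $T^2$,
\[
RB=(T^2-I)/2=UWT-SUW=TUW-UWS .
\]
Thus, $R^2B^2T^j=(UWT-SUW)\,T^j\,(TUW-UWS)$. For $j\ge r$, each of the four terms of this product has norm at most $\|U\|\,n^{-9}\,\|W\|\le n^{-17/2}/2$. Applying Lemma~\ref{lemma:static} twice,
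\begin{equation}
\label{eq:small}
\|\Pi B^2T^j\|\le18\,n^{-9/2}\le1/4\qquad\text{for all }j\ge r .
\end{equation}

Let $\alpha=2\min\{f,p\}\ge2fp$. Then $M=\alpha B+(1-\alpha)X$, where $X=I$ if $f\ge1/2$, and $X=T$ otherwise. Take $t_1=\lceil32/\alpha\rceil$ and $t_2=\lceil32r/p\rceil$. We have $M^{t_1+t_2}=\Ex[X^{t_1-k}B^kT^j]$, where $k$ and $j$ are independent binomial variables with parameters $(t_1,\alpha)$ and $(t_2,p)$. By Chebyshev's inequality, each of the events $k<2$ and $j<r$ has probability at most $1/8$. All the factors are commuting contractions, so~\eqref{eq:small} gives $\|\Pi M^{t_1+t_2}\|\le1/4+1/4$. Therefore $\tau\le t_1+t_2$. \qed
\end{proof}

\subsection{Networks Where Message Loss Helps}

Let $\gamma$ be the second smallest eigenvalue of $D^{-1}L$, that is, the spectral gap of the simple random walk. The following bound does not involve the maximum degree.

\begin{theorem}
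\label{thm:speedup}
For any connected network, any $0<f<1$ and any $0<\xi<1$,
\[
r_f(\xi)=O\Big(\frac{\db}{\gamma f(1-f)}\,\ln\frac n\xi\Big).
\]
In particular, in the complete bipartite network $K_{2,n-2}$ with $n\ge5$, we have $r_f(\xi)=O(\ln(n/\xi)/(f(1-f)))$. In the same network, $r_0(\xi)=\Omega(n\ln(1/\xi))$ for all $0<\xi\le1/4$.
\end{theorem}

\begin{proof}
Write any $b\in\mathbb{R}^V$ as $\mu\one+b'$ with $\one^\top Db'=0$. Then $\|b'\|^2\le b'^\top Db'\le b^\top Lb/\gamma$, which implies $\lambda\ge\gamma$. Also, $n\mu^2\le2\|b\|^2+2\|b'\|^2$. Hence,
\[
b^\top Db=n\db\mu^2+b'^\top Db'\le2\db\|b\|^2+3\db\,b^\top Lb/\gamma .
\]
Given that $\gamma\le2$, Lemma~\ref{lemma:Z} gives $Z\le6\db/(f\gamma)$. So $\Psi\le9\db/(f\gamma)$, and Theorem~\ref{thm:main} applies. In $K_{2,n-2}$ we have $\gamma=1$ and $\db<4$.

For $f=0$, we have $y(t+1)=2Ue(t)-Sy(t)$ and $(D+I)e(t)=v+U^\top Sy(t)$. Eliminating $y$ gives, for $t\ge1$,
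\begin{equation}
\label{eq:wave}
(D+I)e(t+1)=2Ae(t)-(D-I)e(t-1).
\end{equation}
Let $1$ and $2$ be the nodes of degree $n-2$. Let $v_1=n$, and let all other inputs be $0$. Both nodes have the same neighbors, so~\eqref{eq:wave} yields
\[
e_1(2k)-e_2(2k)=\frac n{n-1}\Big(-\frac{n-3}{n-1}\Big)^k .
\]
Therefore $\varepsilon_0(2k)>\xi$ whenever $2k\le(n-3)\ln(1/(2\xi))$. \qed
\end{proof}

Under reliable communication, an oscillation is trapped between the two nodes of high degree. Lost messages scatter it. The formula for $Z$ records this effect through the constraint $\re\zeta\ge f$.

\section{Nearly Regular Networks}
\label{sec:regular}

When all degrees are comparable, so are $Z$ and $\Delta$, and the logarithmic gap in Theorem~\ref{thm:main} can be closed. Let $\varrho$ be the spectral radius of $M$ on $H$. Lemma~\ref{lemma:lower} gives
\begin{equation}
\label{eq:radius}
\varepsilon_f(t+2)\ge2pf\,n^{-6}\varrho^t .
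\end{equation}

\begin{theorem}
\label{thm:near}
Consider any connected network with $\db>2$ and $\Delta\le\kappa\delta$. For any $0<f<1$ and any $0<\xi\le(f(1-f)/n^6)^2$,
\[
r_f(\xi)=\Theta\Big(\frac{1/\lambda+\Delta+1/f}{1-f}\,\ln\frac1\xi\Big),
\]
where the constants depend only on $\kappa$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:main} and $Z\le\Delta$.

For the lower bound, let $0<\theta\le1$ and $z=(1-\theta)/(1+\theta)$. Then $\zeta=-1/\theta$ and $Y(\zeta)=I-X_\theta$, where
\[
X_\theta=\theta D+\frac{1-\theta^2}{2\theta}L .
\]
Suppose that $X_\theta b=b$ with $b\ne0$. By~\eqref{eq:schur}, $JUb$ is an eigenvector of $T$ with eigenvalue $z\ne1$, and so it lies in $H$. In that case, $\varrho\ge f+pz\ge\max\{f,1-2p\theta\}$.

The smallest eigenvalue of $X_\theta$ tends to $0$ as $\theta\to0$, and it is at least $1$ at $\theta=1/\delta$. So it equals $1$ for some $\theta\le1/\delta$. The second smallest eigenvalue tends to infinity as $\theta\to0$. If $\lambda\le1/(2\Delta)$, it is at most $\lambda\Delta+1/2\le1$ at $\theta=\lambda$, so it equals $1$ for some $\theta\le\lambda$. Finally, $-1$ is an eigenvalue of $T$ on $H$, as shown in the proof of Lemma~\ref{lemma:resolvent}. Hence $\varrho\ge|1-2f|\ge1-4pf$.

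Altogether, $\varrho\ge\max\{f,|1-2f|\}\ge1/3$, and
\[
\ln\frac1\varrho\le3(1-\varrho)\le\frac{12p}{\max\{\delta,\,1/f,\,1/\lambda-2\Delta\}}\le\frac{12p\,(2+3\kappa)}{1/\lambda+\Delta+1/f}.
\]
By~\eqref{eq:radius}, $\varepsilon_f(t+2)>\xi$ as long as $\varrho^t\ge\sqrt\xi$, and the claim follows. \qed
\end{proof}

For comparison, in a $d$-regular network the transition matrix of MDFU~\cite{MDFU} is $I-L/(2d)$, whose relaxation time is $2d/\lambda$. Thus, at a constant loss rate, FU pays the sum of $d$ and $1/\lambda$, whereas MDFU pays their product even without loss. In well-connected regular networks we can also find the leading constant.

\begin{theorem}
\label{thm:half}
Consider any connected $d$-regular network with $\lambda\ge4$ in which all eigenvalues of $A$ other than $d$ have absolute value at most $d-1$. For any fixed $0<f<1$, as $\xi\to0$,
\begin{gather*}
d-1-o(1)\le\frac{r_0(\xi)}{\ln(1/\xi)}\le d+o(1),\\
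\frac{d-1}{2(1-f)}-o(1)\le\frac{r_f(\xi)}{\ln(1/\xi)}\le\Big(1+\frac{37}{f\lambda}\Big)\frac d{2(1-f)}+o(1).
\end{gather*}
\end{theorem}

\begin{proof}
Let $z_0=(d-1)/(d+1)$. The vector $\one\in H$ is an eigenvector of $T$ and of $T^\top$ with eigenvalue $z_0$.

Consider first reliable communication. The mean error of the estimates is $\one^\top x(t)/(n(d+1))$, so it decays as $z_0^t$. Along an eigenvector of $A$ with eigenvalue $\mu\ne d$, the recurrence~\eqref{eq:wave} has characteristic polynomial $(d+1)z^2-2\mu z+(d-1)$. Given that $\mu^2<d^2-1$, its roots are distinct, conjugate, and of modulus $\sqrt{z_0}$. The solution is nonzero when $v$ is that eigenvector. So $r_0(\xi)/\ln(1/\xi)$ tends to $2/\ln(1/z_0)$, which lies in $[d-1,d]$.

Now let $f>0$. The eigenvalue $z_0$ gives $\varrho\ge1-2p/(d+1)$. Then $1/\ln(1/\varrho)\ge(d-1)/(2p)$, and the lower bound follows from~\eqref{eq:radius}.

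For the upper bound, write $\Pi\one_g=s_g+\nabla\psi_g$ for an edge $g=(i,j)$. Then $\|s_g\|^2=1/2$ and $L\psi_g=(\one_i-\one_j)/2$. Hence, $\|\Pi\one_g\|^2\le1/2+1/\lambda\le3/4$. If one round takes $x$ to $x'$, then~\eqref{eq:energy} and~\eqref{eq:moment} give, in the notation of~\eqref{eq:balance},
\[
\Ex\|\Pi x'\|^2\le\|\Pi x\|^2-4p\big(\|a\|^2+f\|u\|^2/4\big).
\]
On the other hand, $\|s\|\le\sqrt d\|a\|+\|u\|$ and $\|\nabla\psi\|\le\sqrt{2/\lambda}\,(\|a\|+\sqrt d\|u\|)$. Using $4\le\lambda\le2d$ and the Cauchy--Schwarz inequality,
\begin{align*}
\|\Pi x\|^2&\le d\Big(\big(1+2/\lambda\big)\|a\|+\sqrt{8/\lambda}\,\|u\|\Big)^2\\
&\le d\Big(1+\frac{37}{f\lambda}\Big)\big(\|a\|^2+f\|u\|^2/4\big).
\end{align*}
So each round reduces $\Ex\|\Pi x\|^2$ by at least a fraction $4p/\big(d(1+37/(f\lambda))\big)$, and the upper bound follows. \qed
\end{proof}

Consider any family of such networks with $\lambda\to\infty$, for instance complete networks, and fix $f$. The asymptotic overhead of message loss then tends to $1/(2(1-f))$. It is below $1$ for every $0<f<1/2$, and above $1$ for every $f>1/2$.

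\begin{small}
\begin{thebibliography}{99}

\bibitem{MDFU}
P.~S. Almeida, C.~Baquero, M.~Farach-Colton, P.~Jesus, and M.~A. Mosteiro.
Fault-tolerant aggregation: Flow-Updating meets Mass-Distribution.
arXiv:1109.4373, 2011.

\bibitem{BCST}
N.~Bastianello, R.~Carli, L.~Schenato, and M.~Todescato.
Asynchronous distributed optimization over lossy networks via relaxed ADMM: Stability and linear convergence.
arXiv:1901.09252, 2019.

\bibitem{BGPS}
S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah.
Randomized gossip algorithms.
\emph{IEEE Trans. Information Theory}, 52(6):2508--2530, 2006.

\bibitem{Elia}
N.~Elia.
Remote stabilization over fading channels.
\emph{Systems and Control Letters}, 54(3):237--249, 2005.

\bibitem{FB}
G.~Fran\c{c}a and J.~Bento.
How is distributed ADMM affected by network topology?
arXiv:1710.00889, 2017.

\bibitem{GS}
B.~Gerencs\'er and L.~Szemer\'edi.
Convergence rate analysis of ratio consensus algorithms with column-allowable matrices.
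arXiv:2605.28455, 2026.

\bibitem{HVD}
C.~N. Hadjicostis, N.~H. Vaidya, and A.~D. Dom\'inguez-Garc\'ia.
Robust distributed average consensus via exchange of running sums.
\emph{IEEE Trans. Automatic Control}, 61(6):1492--1507, 2016.

\bibitem{IBCH}
F.~Iutzeler, P.~Bianchi, P.~Ciblat, and W.~Hachem.
Explicit convergence rate of a distributed alternating direction method of multipliers.
\emph{IEEE Trans. Automatic Control}, 61(4):892--904, 2016.

\bibitem{JBA09}
P.~Jesus, C.~Baquero, and P.~S. Almeida.
Fault-tolerant aggregation by flow updating.
In \emph{Proc. of DAIS}, LNCS 5523, pages 73--86, 2009.

\bibitem{JBA15}
P.~Jesus, C.~Baquero, and P.~S. Almeida.
Flow updating: Fault-tolerant aggregation for dynamic networks.
\emph{J. Parallel and Distributed Computing}, 78:53--64, 2015.

\bibitem{JSH}
S.~O. Jordan, T.~W. Sherson, and R.~Heusdens.
Convergence of stochastic PDMM.
In \emph{Proc. of ICASSP}, 2023.

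\bibitem{KDG}
D.~Kempe, A.~Dobra, and J.~Gehrke.
Gossip-based computation of aggregate information.
In \emph{Proc. of FOCS}, pages 482--491, 2003.

\bibitem{Mohar}
B.~Mohar.
Eigenvalues, diameter, and mean distance in graphs.
\emph{Graphs and Combinatorics}, 7:53--64, 1991.

\bibitem{SHK}
T.~Sherson, R.~Heusdens, and W.~B. Kleijn.
Derivation and analysis of the primal-dual method of multipliers based on monotone operator theory.
arXiv:1706.02654, 2017.

\bibitem{SJ}
A.~Sinclair and M.~Jerrum.
Approximate counting, uniform generation and rapidly mixing Markov chains.
\emph{Information and Computation}, 82(1):93--133, 1989.

\bibitem{Su}
L.~Su.
On the convergence rate of average consensus and distributed optimization over unreliable networks.
arXiv:1606.08904, 2016.

\bibitem{Wei}
D.~Wei.
Diffusion and mixing in fluid flow via the resolvent estimate.
\emph{Science China Mathematics}, 64:507--518, 2021.

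\bibitem{ZH}
G.~Zhang and R.~Heusdens.
Distributed optimization using the primal-dual method of multipliers.
arXiv:1702.00841, 2017.

\end{thebibliography}
\end{small}

\end{document}
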